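# A Short Proof of the Entropy Decomposition in Independent Nonlinear Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking components by the entropy they carry is a natural way to extend principal component analysis to nonlinear settings. Gunsilius and Schennach do so by transporting the data to a standard normal with the Brenier map. Their main result splits the entropy into directional contributions and finds the largest ones by diagonalizing the mean logarithm of the map's Jacobian. This paper gives a short proof of that result for every density for which this mean exists. The proof (i) obtains the Jacobian identity and the invertibility of the Jacobian from the probability of one small ball; (ii) needs no inverse map, Legendre transform, area formula or nonlinear change of variables; and (iii) does not require a bounded density. We also show that the mean can fail to exist for a bounded density, and that it exists when a bounded density has a finite logarithmic moment.

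## 1 Introduction

Principal component analysis (PCA) rests on two facts: total variance is a sum of contributions from orthogonal directions, and the best directions are eigenvectors of a single matrix. Gunsilius and Schennach (2019, 2023), hereafter GS, found a nonlinear counterpart of both. They send the data to a standard normal vector by the Brenier map $T$ (Brenier (1991), McCann (1995)). Entropy then replaces variance, and the covariance matrix is replaced by $\bar J=-E[\ln J]$, where $J$ is the Jacobian of $T$. These two statements, Lemma 1 and Theorem 1 of GS, form their main result.[^1] Hallin, Nordhausen, and Radojicic (2026) give a recent account of this method and its alternatives.

The analytic difficulty lies in the Jacobian identity $f=\Phi(T)\det J$, which links the data density $f$ to the normal density $\Phi$. For a diffeomorphism, this is calculus. A Brenier map, however, may be discontinuous and is in general differentiable only almost everywhere. GS use the identity without proving it. Its known proofs pass through an inverse function theorem for monotone maps (McCann (1997)) or through the area formula (Ambrosio, Gigli, and Savaré (2005), McCann, Pass, and Warren (2012)).

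A one-dimensional example shows what a proof must exclude. Let $Y$ be uniform on $(-1,1)$, let $N$ be the standard normal distribution function and put $T(y)=N^{-1}(|y|)$. Then $T(Y)$ is standard normal and $T$ is smooth away from zero, yet $f=1/2$ while $\Phi(T)|T'|=1$. The identity fails because half of the mass arriving near $T(y)$ comes from the distant point $-y$.

Our aim is to give a complete proof of the GS result, whenever $\bar J$ exists, by dealing with this obstacle directly. For a monotone map, one inequality along rays shows that no mass arrives from afar. What remains is to compute the volume of an ellipsoid. The entropy decomposition and the choice of directions then take one display each.

Section 2 explains the argument and states the results. Section 3 compares it with earlier proofs, Section 4 works out two examples, and the Appendix contains the proofs.

[^1]: Numbering and comments on their arguments refer to the 2019 working paper. Its variance bound and consistency result (Theorems 2 and 3) are separate statements and are not treated here.

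## 2 Method

### 2.1 Outline

Fix a point $y$ and consider the probability that $T(Y)$ falls within a small distance $r$ of $T(y)$. Since $T(Y)$ is normal, this is about $\Phi(T(y))$ times the volume of a ball of radius $r$.

Now compute the same probability from $f$. The points near $y$ that are mapped into the ball approximately fill the set $\{y+h:\|J(y)h\|<r\}$. If $J(y)$ were singular, this set would be an infinite cylinder and would supply too much mass. It is therefore an ellipsoid, whose volume is that of the ball divided by $\det J(y)$.

No other points contribute. As one moves away from $y$ in a direction $e$, the component of $T$ along $e$ can only increase, so once that component has passed the ball, the image cannot return. Equating the two computations gives the Jacobian identity. Its logarithm is already a sum over directions, before any expectation is taken.

### 2.2 Main results

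#### 2.2.1 Setting

**Assumption 1** *The random vector $Y$ has a Lebesgue density $f$ on $\mathbb R^d$.*

Let $\phi$ and $\Phi$ be the standard normal densities on $\mathbb R$ and $\mathbb R^d$. Write $H[f]=-E[\ln f(Y)]$ for the entropy, $B_R$ for the open ball of radius $R$ about the origin and $|A|$ for the Lebesgue measure of $A$.

The Brenier map is the gradient $T=\nabla c$ of a convex function $c$, finite on an open convex set $\Omega$ with $P(Y\in\Omega)=1$, such that $X=T(Y)$ has density $\Phi$. It exists and is almost surely unique under Assumption 1 (McCann (1995)). On the null subset of $\Omega$ where $c$ is not differentiable, let $T$ be any subgradient. Adding the subgradient inequalities at two points gives monotonicity:

$$(T(a)-T(b))\cdot(a-b)\ge 0\qquad\text{for all }a,b\in\Omega. \tag{1}$$

We use two classical differentiation theorems. The first defines $J$, as it does in GS.

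*Aleksandrov's theorem.* For almost every $y\in\Omega$, there is a symmetric positive semidefinite matrix $J(y)$ such that[^2]

$$T(y+h)=T(y)+J(y)h+o(\|h\|)\qquad\text{as }h\to0. \tag{2}$$

*Lebesgue's differentiation theorem.* For almost every $y$ and every $R>0$,

$$\int_{B_R}|f(y+rz)-f(y)|\,dz\to0\qquad\text{as }r\downarrow0. \tag{3}$$

Call $y\in\Omega$ *regular* if (2) and (3) hold and $f(y)>0$. Then $Y$ is regular almost surely.

[^2]: See Aleksandrov (1939), or Theorems 1.1 and 1.2 of Azagra, Cappello, and Hajłasz (2023). The latter are stated on $\mathbb R^d$. They apply here because $c$ agrees near each point of $\Omega$ with a finite convex function on $\mathbb R^d$.

#### 2.2.2 Entropy decomposition and principal directions

**Lemma 1** *Under Assumption 1, at every regular point $y$ the matrix $J(y)$ is positive definite and*

$$f(y)=\Phi(T(y))\det J(y).$$

The symmetric matrix $\ln J(Y)$, obtained by taking logarithms of the eigenvalues, is thus defined almost surely. Following GS, set

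$$\bar J=-E[\ln J(Y)],\qquad H_u=\tfrac12\ln(2\pi e)-E[u'\ln J(Y)\,u]$$

for unit vectors $u$. We say that $\bar J$ *exists* if the entries of $\ln J(Y)$ are integrable. In that case $\bar J$ is a real symmetric matrix and $H_u=\frac12\ln(2\pi e)+u'\bar Ju$.

**Theorem 1** (Gunsilius and Schennach) *Let Assumption 1 hold and suppose that $\bar J$ exists.*

*(i) The entropy is finite and, for every orthonormal basis $u^1,\dots,u^d$,*

$$H[f]=\sum_{j=1}^dH_{u^j}.$$

*(ii) Let $v^1,\dots,v^d$ be orthonormal eigenvectors of $\bar J$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For $1\le k\le d$ and all orthonormal $u^1,\dots,u^k$,*

$$\sum_{j=1}^kH_{u^j}\le\sum_{j=1}^kH_{v^j}.$$

**Remark 1** GS also write $\bar J$ as $-\int\Phi(x)\ln J(T^{-1}(x))\,dx$. We do not need this form, but its validity is a by-product of the proof of Lemma 1 (see the Appendix).

**Remark 2** The proof of the identity in (i) also covers infinite values. It applies whenever the $H_{u^j}$ are defined in $[-\infty,\infty]$ and their sum does not involve $\infty-\infty$.

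#### 2.2.3 Existence of $\bar J$

GS assume that $f$ is bounded and take the existence of $\bar J$ for granted, as any statement about its eigenvectors must. Theorem 1 drops the first condition and makes the second explicit, so it contains their result in full. The second condition does not follow from the first: Section 4.2 gives a bounded density for which no $H_u$ is defined. The following criterion, which is not used in proving Theorem 1, shows that such examples need very heavy tails.

**Proposition 1** *If $f$ is bounded and $E[\ln(1+\|Y\|)]<\infty$, then $\bar J$ exists.*

## 3 Discussion

A complete proof of Theorem 1 has three parts: the Jacobian identity, the entropy calculation and the maximization. Nearly all of the work is in the first, and that is where our simplification lies.

The identity in Lemma 1 is due to McCann (1997, Theorem 4.4), whose proof is the closest to ours; see also Villani (2003, Chapter 4). We owe to it the idea of comparing the masses of small sets at a Lebesgue point where Aleksandrov's expansion holds. McCann follows the *images* of small balls under the subdifferential. This calls for the Legendre transform, an inverse function theorem for monotone maps and a theorem on the volume and shape of those images. We follow the *preimage* of a ball. Its probability is given by the definition of a transport map, and membership in it can be tested directly with (2). The auxiliary results are then replaced by the single inequality (6). Rescaling a monotone map about a point is itself a standard device (e.g., Alberti and Ambrosio (1999)).

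The other established route uses the area formula. Ambrosio, Gigli, and Savaré (2005, Section 5.5) apply its version for approximately differentiable maps. McCann, Pass, and Warren (2012, Proposition 4.1) give the simplest earlier proof known to us: they parametrize the graph of $T$ by Lipschitz maps, following Minty, and apply the Lipschitz area formula to both projections. These arguments reach more general maps than ours, and the second also yields differentiability. Both, however, rest on a general nonsmooth change of variables theorem, and both need the almost everywhere injectivity of $T$ as an input. Our proof changes variables only by affine maps, and injectivity comes out as a consequence.

Positive definiteness of $J$ also needs no separate theory. GS infer it from strict convexity of the potential. That property alone is not enough, since a primitive of a strictly increasing singular function is strictly convex and has zero second derivative almost everywhere. In our proof, positive definiteness follows from the same two limits that give the identity.

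We claim no new idea in the remaining two parts. For the entropy, we keep GS's use of $\ln\det=\operatorname{tr}\ln$. We apply it pointwise and then take expectations, as is usual in transport proofs of entropy inequalities (e.g., Rioul (2017)), which avoids their substitution $x=T(y)$ in the integral. The maximization is the principle of Fan (1949). GS reduce it to a diagonal matrix and read off the answer, and we include Fan's short argument to complete that step.

Finally, Proposition 1 uses the argument behind Gibbs' inequality. For log-concave densities with a twice continuously differentiable potential, Klartag and Kolesnikov (2015) prove much stronger bounds on the logarithms of the eigenvalues of $J$.

## 4 Illustrative Examples

### 4.1 Gaussian data

Let $Y$ be normal with mean $m$ and nonsingular covariance $\Sigma$. Then $T(y)=\Sigma^{-1/2}(y-m)$ and $\bar J=\frac12\ln\Sigma$. This matrix has the eigenvectors of $\Sigma$, in the same order, so Theorem 1 returns linear PCA, as GS observe.

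### 4.2 A bounded density with no directional contributions

Let $d=2$. For $n\ge1$, take the annulus centered at the origin with inner radius $\exp(2^n)$ and area $2^{-n}$. Let $f$ be the indicator of the union of these disjoint annuli. Then $H[f]=0$, while $E[\ln\|Y\|]\ge\sum_n2^{-n}2^n=\infty$.

Put $\rho(s)=\sqrt{-2\ln P(\|Y\|>s)}$. The map $T(y)=\rho(\|y\|)\,y/\|y\|$ is the gradient of the convex function $\int_0^{\|y\|}\rho(s)\,ds$ and makes $X=T(Y)$ standard normal, so it is the Brenier map. The tangential eigenvalue of $J(Y)$ is $\|X\|/\|Y\|$. By Lemma 1, the radial one is $\|Y\|/(\|X\|\Phi(X))$. If $\theta$ is the angle from a unit vector $u$ to $Y$, it follows that

$$u'\ln J(Y)\,u=\cos(2\theta)\ln\|Y\|-\cos(2\theta)\ln\|X\|-\cos^2(\theta)\ln\Phi(X).$$

The last two terms are integrable. Since $\theta$ is uniform and independent of $\|Y\|$, the positive and negative parts of the first term both have infinite mean. Hence no $H_u$ is defined, even as an infinite value, although $f$ is bounded and has finite entropy.

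## 5 Conclusion

Whenever $\bar J$ exists, the entropy decomposition of GS follows from computing the probability of a small ball in two ways, and Fan's principle then selects the best directions. Beyond the results that define $T$ and $J$, the argument needs only Lebesgue's differentiation theorem, bounded convergence and linear algebra.

## A Proofs

**Proof of Lemma 1.** Fix a regular point $y$ and write $J=J(y)$. For $r>0$ and $y+rz\in\Omega$, put $T_r(z)=(T(y+rz)-T(y))/r$. By (2), $T_r(z)\to Jz$ uniformly on bounded sets as $r\downarrow0$. Let

$$A_r=\{z:\ y+rz\in\Omega,\ \|T_r(z)\|<1\},\qquad A=\{z:\|Jz\|<1\}.$$

Computing $r^{-d}P(\|X-T(y)\|<r)$ from the density of $Y$ and from that of $X$ gives

$$\int_{A_r}f(y+rz)\,dz=\int_{B_1}\Phi(T(y)+rz)\,dz\ \to\ \Phi(T(y))\,|B_1|. \tag{4}$$

The indicator of $A_r$ converges to that of $A$ off the null set $\{z:\|Jz\|=1\}$. By (3) and bounded convergence, for every $R>0$,

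$$\int_{A_r\cap B_R}f(y+rz)\,dz\ \to\ f(y)\,|A\cap B_R|. \tag{5}$$

Comparing (5) with (4) and letting $R\to\infty$ shows that $|A|<\infty$, because $f(y)>0$. A singular $J$ would make $A$ an infinite open cylinder. So the smallest eigenvalue $\mu$ of $J$ is positive.

Now take $R=2/\mu$, so that $A\subset B_R$. For all small $r$, we have $\|T_r(Rw)-RJw\|\le1$ for every unit vector $w$. By (1), whenever $t\ge R$ and $T_r(tw)$ is defined,

$$\|T_r(tw)\|\ \ge\ w\cdot T_r(tw)\ \ge\ w\cdot T_r(Rw)\ \ge\ R\mu-1=1. \tag{6}$$

Thus $A_r\subset B_R$, and the left sides of (4) and (5) coincide. Their limits give

$$\Phi(T(y))\,|B_1|=f(y)\,|A|=f(y)\,|B_1|/\det J.\qquad\blacksquare$$

**Proof of Theorem 1.** (i) We have $\ln\det J=\operatorname{tr}\ln J$, and both a trace and a squared norm can be computed in any orthonormal basis. Lemma 1 therefore gives, almost surely,

$$-\ln f(Y)=\sum_{j=1}^d\Big[\tfrac12\ln(2\pi)+\tfrac12(u^j\cdot X)^2-u^{j\prime}\ln J(Y)\,u^j\Big].$$

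Since $E[(u^j\cdot X)^2]=1$, the $j$-th term is integrable with mean $H_{u^j}$. Taking expectations proves (i).

(ii) The weights $p_i=\sum_{j\le k}(u^j\cdot v^i)^2$ lie in $[0,1]$ by Bessel's inequality. Expanding each $u^j$ in the eigenbasis gives

$$\sum_{j=1}^k\big(u^{j\prime}\bar Ju^j-\lambda_k\big)=\sum_{i=1}^d(\lambda_i-\lambda_k)\,p_i\le\sum_{i=1}^k(\lambda_i-\lambda_k),$$

because $\lambda_i-\lambda_k$ is nonnegative for $i\le k$ and nonpositive for $i>k$. Adding $k\lambda_k+\frac k2\ln(2\pi e)$ to both sides proves (ii). $\blacksquare$

This completes the proof of the main result. The two remaining proofs concern the side statements.

**Proof of Remark 1.** At a regular $y$, the inclusion $A_r\subset B_R$ says that, for small $r$, $\|T(a)-T(y)\|<r$ implies $\|a-y\|<Rr$. So $y$ is the only preimage of $T(y)$, and $T^{-1}$ is continuous on the image of the regular points. Choose a $\sigma$-compact set $G$ of regular points with $P(Y\in G)=1$. By (2), $T$ is continuous on $G$, so $T(G)$ is a Borel set of full normal probability. Hence $T^{-1}$ is defined almost everywhere, is measurable and satisfies $T^{-1}(X)=Y$ almost surely. The two expressions for $\bar J$ are thus means of the same random matrix. $\blacksquare$

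**Proof of Proposition 1.** If $g\ge0$ and $\int g\le1$, then $E[g(Y)/f(Y)]\le1$. Since $\ln t\le t$,

$$\ln g(Y)-\ln f(Y)\ \text{ has an integrable positive part.} \tag{7}$$

Let $q(t)=1/(\pi(1+t^2))$. Each $\ln q(Y_l)$ is integrable by the moment condition. Applying (7) to $g(y)=\prod_lq(y_l)$ and using the boundedness of $f$, we find that $\ln f(Y)$ is integrable. By Lemma 1, so is $\ln\det J(Y)=\ln f(Y)-\ln\Phi(X)$.

By (1), $N(T_i(y))$ is nondecreasing in $y_i$, and it takes values in $[0,1]$. Its derivative in $y_i$, which equals $\phi(T_i(y))J_{ii}(y)$ almost everywhere, therefore has integral at most one along almost every line in that direction. By Tonelli's theorem, (7) applies to

$$g(y)=\phi(T_i(y))\,J_{ii}(y)\prod_{l\ne i}q(y_l),$$

extended by zero outside $\Omega$. As $\ln\phi(X_i)$, $\ln q(Y_l)$ and $\ln f(Y)$ are integrable, $\ln J_{ii}(Y)$ has an integrable positive part.

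Every eigenvalue of $J(Y)$ is at most $d\max_iJ_{ii}(Y)$. The logarithms of the eigenvalues thus have integrable positive parts. Their sum $\ln\det J(Y)$ is integrable, so each of them is integrable, and so are the entries of $\ln J(Y)$. $\blacksquare$
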